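\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Slide Statistics and the Reconstruction of Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove reconstruction theorems for nearest neighbour distances and for the scale invariant \textit{slide statistics} computed from them. Let $m\geq 2$ and let $f$ be a $C^\infty$ probability density on $\R^m$ that tends to $0$ at infinity. Suppose the set where $f>0$ is connected and $f$ is constant on no open part of it. Then, among all $C^\infty$ densities tending to $0$ at infinity, $f$ is determined up to an isometry by the laws of the unordered lists of nearest neighbour distances of independent samples of all large sizes. If also $\int \exp(c|y|^{m/2})f(y)dy<\infty$ for some $c>0$, then the laws of the slide statistics alone determine $f$ up to a similarity. Neither analyticity nor general position is assumed. We also show that no bounded range of sample sizes suffices in the first statement, and that reconstruction fails for certain nonatomic singular distributions.
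\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

We show that a large class of densities can be recovered from the sampling distributions of the slide statistics $\rho_1,\rho_2,\dots$ introduced by Ralph~\cite{R}. These statistics are computed by finding the distance from each sample point to its nearest neighbour and forgetting everything else, including who is whose neighbour and the unit of length. They are unchanged by translations, rotations, reflections and dilations. Ralph proposed them as a way of describing random variables and testing models of financial returns, and asked what they tell us about a distribution. Our answer is that, under the hypotheses below, they lose nothing except a similarity transformation.

More precisely, let $f$ and $g$ be $C^\infty$ densities on $\R^m$, $m\geq2$, that tend to $0$ at infinity. Assume $\{f>0\}$ is connected and $f$ is constant on no open subset of it. Theorem~\ref{T:main} says that if the lists of nearest neighbour distances of independent samples from $f$ and from $g$ have the same law for every large sample size, then $g$ is an isometric copy of $f$. If $\exp(c|y|^{m/2})$ is integrable against $f$ for some $c>0$, it is enough that the sequences $(\rho_1,\rho_2,\dots)$ have the same law, and then $g$ is a similar copy of $f$. The first statement applies, for example, to every positive analytic density tending to $0$ at infinity. The second applies to normal densities and their finite mixtures when $m\leq4$, and to the compactly supported members of our class in every dimension $m\geq 2$.

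It matters that we use sampling distributions and not limiting values. Near a typical point $X$, a large sample looks like a Poisson process of intensity proportional to $f(X)$~\cite{PY}. The limiting law of the normalized nearest neighbour distances therefore cannot distinguish $f$ from its volume preserving rearrangements.

The model for our result is the reconstruction theorem of Gromov~\cite{G}, which recovers any metric measure space from the laws of the full matrices of distances between sample points. We keep only the smallest off-diagonal entry of each row. Another way to discard information is to keep only the distance between two sample points. Its law determines generic finite sets~\cite{BK} and generic members of a family of Gaussian mixtures~\cite{BKW}, but it does not determine a distribution in general~\cite{MN}. The theorem of Gortler, Theran and Thurston~\cite{GTT}, which recovers a generic finite configuration from a suitable unlabelled subset of its distances, is an essential ingredient of our proof.

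The argument has several stages. In Section~\ref{S:slide}, we show that the slide statistics determine the list of distances up to a common factor. In Section~\ref{S:profile}, we study the distribution of the values of a density on a union of balls, which we call a profile. When two balls overlap slightly, the profile has two singular points that record the volume of the overlap very accurately. In Section~\ref{S:samples}, we use rare samples, made of a few isolated points and some tight clusters, to show that $f$ and $g$ share their profiles.

In Section~\ref{S:packing}, we construct packings of equal balls that are determined by the unlabelled distances between neighbouring centres. In Section~\ref{S:main}, we compress such a packing slightly. Any family of balls with the same profile for $g$ is then nearly congruent to it, and this produces the isometry. Section~\ref{S:returns} contains an application to independent returns and two examples that mark the limits of the theorem.

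\section{The Slide Numbers of a Sample}\label{S:slide}

We begin by recalling the definitions in~\cite{R}. Given a list $D$ of numbers $d_1\geq\dots\geq d_n>0$, let $f_D$ take the value $d_i$ on $[(i-1)/n,i/n)$ and put
\[
A(t)=\int_0^1 f_D^t\,dx,\qquad
\sigma(t)=-1-\int_0^1\frac{f_D^t}{A(t)}\ln\Big(\frac{xf_D^t}{A(t)}\Big)dx .
\]
The slide numbers of $D$ are $\rho_j=\sigma^{(j)}(0)$ for $j\geq1$. The slide numbers of a finite set are those of its list of nearest neighbour distances.

\begin{proposition}\label{P:slide}
Two lists of the same length have the same slide numbers if and only if they are proportional.
\end{proposition}
\begin{proof}
Proportional lists have the same $\sigma$. For the converse, write
\[
\sigma(t)=\ln A(t)-1-\frac{1}{A(t)}\Big(tA'(t)+\int_0^1 f_D^t\ln x\,dx\Big).
\]
Thus $\sigma$ is analytic at $0$, $\sigma(0)=0$, and $\sigma-\ln A$ extends meromorphically to the complex plane. If a second list, with corresponding function $\tilde A$, has the same slide numbers, then $A'/A-\tilde A'/\tilde A$ is the derivative of a meromorphic function. Its residues vanish, so $A$ and $\tilde A$ have the same zeros with the same multiplicities. Both are entire of exponential type and equal $1$ at $0$, so Hadamard's factorization theorem gives $A(t)=e^{ct}\tilde A(t)$. Since $A(t)=\frac1n\sum d_i^t$, the linear independence of exponentials shows that the lists are proportional.
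\end{proof}

An injective Borel map between Polish spaces has a Borel inverse on its range. Knowing the law of $(\rho_1,\rho_2,\dots)$ is therefore the same as knowing the law of the list up to scale. Knowing its joint law with the mean of the $d_i$ is the same as knowing the law of the list itself.

\begin{definition}\label{D:regular}
A probability density $f$ on $\R^m$ is smooth if it is $C^\infty$ on $\R^m$ and tends to $0$ at infinity. It is regular if, in addition, $\{f>0\}$ is connected and $f$ is constant on no nonempty open subset of $\{f>0\}$. We write $\mu_f$ for the measure $f\,dy$, and $D_n(f)$ for the sorted list of nearest neighbour distances of $n$ independent points with density $f$.
\end{definition}

From now until Section~\ref{S:returns}, $m\geq2$, the density $f$ is regular and the density $g$ is smooth. We put $\Omega=\{f>0\}$ and fix a point $y_0$ at which $f$ is maximal. We will consider two hypotheses, in which $n_0\geq2$ is arbitrary.
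\begin{enumerate}
\item[(N)] For every $n\geq n_0$, the lists $D_n(f)$ and $D_n(g)$ have the same law.
\item[(S)] For every $n\geq n_0$, the sequences of slide numbers of $D_n(f)$ and $D_n(g)$ have the same law, and $\int\exp(c|y|^{m/2})f(y)dy<\infty$ for some $c>0$.
\end{enumerate}

\section{Profiles}\label{S:profile}

In this section we find out what the values of a smooth density on a union of balls reveal about the balls. For a measure $\lambda$, we write $g_*\lambda$ for its image under $g$.

\begin{definition}
The profile $\Pi_g(K)$ of a compact set $K$ is the image under $g$ of Lebesgue measure on $K$.
\end{definition}

A \textit{configuration} $(x,R)$ consists of centres $x=(x_1,\dots,x_k)$ and a radius $R>0$. We write $B_i$ for the closed ball of radius $R$ about $x_i$ and $S_i$ for its boundary, and we put $U=\bigcup B_i$ and $V=\R^m\setminus U$. If $0<|x_i-x_j|<2R$, then $B_i\cap B_j$ is a \textit{lens}, with \textit{centre} $(x_i+x_j)/2$, \textit{rim} $S_i\cap S_j$ and \textit{depth} $2R-|x_i-x_j|$.

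\begin{definition}
A tangency of $g$ is a pair $(I,z)$, where $I$ is a set of one or two indices and
\begin{equation}\label{E:tan}
|z-x_i|^2=R^2\quad(i\in I),\qquad \nabla g(z)=\sum_{i\in I}\alpha_i(z-x_i)\neq0
\end{equation}
for some multipliers $\alpha_i$. Its value is $g(z)$. The configuration is general for $g$ if no $|x_i-x_j|$ with $i\ne j$ equals $0$ or $2R$, every tangency has nonzero multipliers and is a nondegenerate critical point of $g$ on $S_I=\bigcap_{i\in I}S_i$, and distinct tangencies have distinct values.
\end{definition}

When $m=2$ a rim consists of two points, and both count as nondegenerate critical points.

\begin{lemma}\label{L:general}
Almost every configuration is general for $g$.
\end{lemma}
\begin{proof}
Fix $I$ and regard \eqref{E:tan} as a system of equations in $(z,\alpha,x,R)$. At a solution some $\alpha_l$ is nonzero. Varying $\alpha_l$, and varying $x_l$ orthogonally to $z-x_l$, changes the vector equation in an arbitrary direction without changing the scalar equations to first order. Varying $x_i$ along $z-x_i$ changes the $i$th scalar equation and no other scalar equation. The derivative of the system is therefore onto. By Sard's theorem, for almost every $(x,R)$ the derivative in $(z,\alpha)$ alone is invertible at every solution. This derivative is the bordered Hessian, so the tangencies are nondegenerate and countable in number.

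A zero multiplier means that the point of a tangency $(\{i\},z)$ lies on another sphere $S_j$. When $(x_i,R)$ has countably many tangencies, this confines $x_j$ to a null set.

By the implicit function theorem, the nondegenerate tangencies with nonzero multipliers lie on countably many smooth local branches. Differentiating \eqref{E:tan}, we find that the value of a branch has differential
\[
\sum_{i\in I}\alpha_i\big(\langle z-x_i,dx_i\rangle+R\,dR\big).
\]
This differential determines $I$, and it also determines $z$. If $I=\{i\}$, the coefficient of $dR$ gives $\alpha_i$ and hence $z-x_i$. If $I=\{i,j\}$, the vector $z-x_i$ is known up to sign, and the sign is fixed by $\langle z-x_i,x_j-x_i\rangle>0$. Distinct tangencies can therefore have equal values only on a countable union of hypersurfaces.
\end{proof}

The next lemma says that tangencies on the boundary of $U$ are visible in its profile, and that rims can be told from spheres. If no three balls meet, every rim lies in $\partial U$.

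\begin{lemma}\label{L:singular}
Suppose $(x,R)$ is general for $g$, no three of its balls meet, and $s>0$ is a regular value of $g$.
\begin{enumerate}
\item Let $K=\bigcap_{i\in J}B_i$ be a ball or a lens. If no tangency $(I,z)$ with $I\subset J$ has value $s$, then $\Pi_g(K)$ has a $C^\infty$ density near $s$.
\item If no tangency with $z\in\partial U$ has value $s$, then $\Pi_g(U)$ has a $C^\infty$ density near $s$.
\item Suppose a tangency $(I,z)$ with $z\in\partial U$ has value $s$. For every $C^\infty$ function $\chi$ with $\chi(s)=1$ and sufficiently small support, there is $C>0$ such that
\[
\Big|\int\chi(u)e^{i\xi u}\,d\Pi_g(U)(u)\Big|\sim C\xi^{-(m+|I|)/2}\qquad(\xi\to\infty).
\]
In particular, $\Pi_g(U)$ has no $C^\infty$ density near $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v_i(y)=|y-x_i|^2-R^2$ and take a partition of unity near the compact set $g^{-1}(s)$. At an interior point of the set in question, we can use $g$ as a coordinate. At a boundary point that is not a tangency, $g$ and the functions $v_i$ defining the set there form part of a coordinate system. In either case, integrating out the coordinates other than $g$ gives a $C^\infty$ density. This proves (1) and (2).

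In (3), only a neighbourhood of $z$ remains to be considered. Up to a sign and a rapidly decreasing error, we may replace $U$ there by its complement, which is $\{v_i>0 \text{ for } i\in I\}$. Complete these $v_i$ to a coordinate system. Since $\partial g/\partial v_i=\alpha_i/2\neq0$ at $z$, repeated integration by parts in the $v_i$ gives an asymptotic expansion
\[
\sum_{j\geq0}\xi^{-|I|-j}\int_{S_I}\phi_j e^{i\xi g},
\]
where the $\phi_j$ are $C^\infty$, are supported near $z$, and satisfy $\phi_0(z)\neq0$. The manifold $S_I$ has dimension $m-|I|$, so the result follows from the stationary phase formula~\cite[Theorem 7.7.5]{H}.
\end{proof}

For thin lenses we need a description that is uniform as the depth goes to $0$.

\begin{lemma}\label{L:lens}
Fix $\gamma>0$ and consider lenses $L$ whose centre and ball radius $R$ stay in fixed compact subsets of $\R^m$ and $(0,\infty)$. Let $r$ be the radius of the rim, and let $a$ and $b$ be the minimum and maximum of $g$ on the rim. Let $\nabla^\perp g$ be the component of the gradient at the centre that is orthogonal to the axis of $L$. Then
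\begin{equation}\label{E:width}
b-a=2r|\nabla^\perp g|+O(r^2).
\end{equation}
If $|\nabla^\perp g|\geq\gamma$ and $r$ is small enough, then $\Pi_g(L)$ is carried by $[a,b]$ and has density $((s-a)(b-s))^{m/2}h(s)$ there. The function $h$ is $C^\infty$ on $[a,b]$, and each of its derivatives is bounded independently of $L$.
\end{lemma}
\begin{proof}
Equation \eqref{E:width} is Taylor's formula. Take orthonormal coordinates $(u,y,w)\in\R\times\R^{m-2}\times\R$ at the centre, with $u$ along $\nabla^\perp g$ and $w$ along the axis. The lens is the set $|w|\leq q(u,y)$, where
\[
q=\sqrt{R^2-u^2-|y|^2}-\sqrt{R^2-r^2}.
\]
Near the origin, $q$ is a smooth positive multiple of $\Phi=r^2-u^2-|y|^2$. Substitute $w=\theta q$ with $\theta\in[-1,1]$. Then $\Pi_g(L)$ is the integral over $\theta$ of the image of $q_+\,du\,dy$ under $g_\theta(u,y)=g(u,y,\theta q)$.

On a fixed neighbourhood of the origin we have $\partial g_\theta/\partial u\geq\gamma/2$. The extremes of $g_\theta$ on the disc $\Phi\geq0$ therefore occur on the rim, and equal $a$ and $b$ for every $\theta$. Use $s=g_\theta$ and $y$ as coordinates. In these coordinates $\Phi$ still has a negative definite Hessian near the origin. The Morse lemma with parameters replaces $y$ by a coordinate $\tilde y$ in which $\Phi=Q(s)-|\tilde y|^2$, where $Q''$ is negative and bounded away from $0$. The density for a given $\theta$ is then
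\[
\int(Q(s)-|\tilde y|^2)_+\,\phi(s,\tilde y)\,d\tilde y
=Q(s)_+^{m/2}\int_{|v|\leq1}(1-|v|^2)\,\phi\big(s,\sqrt{Q(s)_+}\,v\big)\,dv
\]
with $\phi$ smooth. When $m=2$ there is no integration. The last integral is a smooth even function of $\sqrt Q$, and so a smooth function of $(s,Q)$ for $Q\geq0$~\cite{W}. Since $Q(a)=Q(b)=0$, the quotient $Q(s)/((s-a)(b-s))$ is a weighted average of $-Q''/2$ over convex combinations of $a$, $b$ and $s$. It is thus bounded away from $0$ and has bounded derivatives.

Locally, the coordinates and the functions $Q$ and $\phi$ depend smoothly on the centre, the frame, $R$, $\theta$ and $r^2$, including at $r=0$. The bounds are therefore uniform by compactness, and we finish by integrating over $\theta$.
\end{proof}

\section{From Samples to Profiles}\label{S:samples}

Our aim here is to show that either hypothesis forces $f$ and $g$ to share their profiles. Let $\mathcal A_R$ be the set of $x\in(\R^m)^k$ with $|x_i-x_j|>R$ for all $i\neq j$. Define a measure on $[0,\infty)$ and its moments by
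\[
\nu_f(x,R)=(R^mf)_*(\mu_f|_V),\qquad \tau_j=\int s^j\,d\nu_f(x,R)(s)\quad(j\geq0),
\]
and similarly for $g$. Put $W=\tau_0^{n_0}\tau_1$.

\begin{lemma}\label{L:moments}
Let $M$ be a monomial in $\tau_0,\tau_1,\dots$ and put $J_f(R)=\int_{\mathcal A_R}WM\,d\mu_f^k$. Under \textup{(N)}, $J_f(R)=J_g(R)$ for every $R$. Under \textup{(S)},
\[
\int_0^\infty J_f(R)\frac{dR}{R}=\int_0^\infty J_g(R)\frac{dR}{R}<\infty .
\]
\end{lemma}
\begin{proof}
Write $WM=\tau_{j_1}\cdots\tau_{j_p}$ and $b=j_1+\dots+j_p$, so $p>n_0$ and $b\geq1$. Choose any nonnegative integers $b_1,\dots,b_p$ with sum $b$. Consider an independent sample $z_1,\dots,z_q,x_1,\dots,x_k$ from $f$, where $q=p+b$. Divide the $z_j$, in order, into $p$ groups. The $l$th group consists of a \textit{leader} $y_l$ and then $b_l$ \textit{followers}. For $0<\epsilon<1/2$, put $\epsilon_j=\epsilon^{q+1-j}$. Writing $d$ for nearest neighbour distance, let $E(R,\epsilon)$ be the event that
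\[
d(x_i)>R \text{ for all } i,\quad d(z_j)>\epsilon_jR \text{ for all } j,\quad d(z_j)\leq2\epsilon_jR \text{ for all followers}.
\]

Let $\delta_j=\min_{i<j}|z_i-z_j|$, with $\delta_1=\infty$. The thresholds increase along the sample, so the lower bounds hold exactly when $x\in\mathcal A_R$, every $z_j$ lies in $V$, and $\delta_j>\epsilon_jR$ for all $j$. Every point after $z_j$ is then more than $2\epsilon_jR$ from $z_j$. The upper bounds thus say that $\delta_j\leq2\epsilon_jR$ for the followers.

Fix $x\in\mathcal A_R$ and distinct leaders in the open set $V$, and let $\epsilon\to0$. All points preceding a follower $z_j$ in the $l$th group are within $o(\epsilon_j)$ of $y_1,\dots,y_l$. Up to a volume $o(\epsilon_j^m)$, the region available to $z_j$ is a union of $l$ disjoint shells about these leaders. Each shell has volume $\kappa\epsilon_j^mR^m$, where $\kappa$ depends only on $m$. The remaining constraints hold automatically for small $\epsilon$. We integrate out the followers from last to first and obtain
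\begin{equation}\label{E:limit}
\lim_{\epsilon\to0}\frac{P(E(R,\epsilon))}{\prod_{\text{followers}}\kappa\epsilon_j^m}
=\int_{\mathcal A_R}\int\prod_{l=1}^p(s_1+\dots+s_l)^{b_l}\,d\nu_f(x,R)^p\,d\mu_f^k .
\end{equation}
Dominated convergence applies because each follower always contributes at most $C\epsilon_j^mR^m$. For the same reason, the quotient in \eqref{E:limit} is at most
\begin{equation}\label{E:dom}
CR^{mb}P(|x_1-z_1|>R).
\end{equation}
As $b_1,\dots,b_p$ vary, the products in \eqref{E:limit} span the homogeneous polynomials of degree $b$ in $s_1,\dots,s_p$. Hence $J_f(R)$ is a fixed linear combination of these limits. All of this holds for $g$ as well. By exchangeability, the probability of $E(R,\epsilon)$ depends only on the law of the sorted list, which proves the claim under (N).

The integral $\int_0^\infty 1_{E(R,\epsilon)}\,dR/R$ is a scale invariant function of the nearest neighbour distances. Under (S), its expectation is the same for $f$ and $g$ by Proposition~\ref{P:slide}. For $f$, the bound \eqref{E:dom} is integrable against $dR/R$. By Fatou's lemma, the right side of \eqref{E:limit} for $g$ is then integrable against $dR/R$ too. Take $k=1$ and $b_1=b$, and fix a point $y$ with $g(y)>0$. If $|x_1-y|>R+1$, then $V$ contains the unit ball about $y$. The right side for $g$ is thus at least $cR^{mb}\mu_g\{x_1:|x_1-y|>R+1\}$ with $c>0$. Since $b$ can be any positive integer, $\mu_g$ has moments of all orders. So \eqref{E:dom} is integrable for $g$ also, and dominated convergence completes the proof.
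\end{proof}

To pass from moments to laws we use Hardy's criterion~\cite{SL}: a finite measure on $[0,\infty)$ that integrates $e^{c\sqrt s}$ for some $c>0$ is the only measure on $[0,\infty)$ with its moments.

\begin{theorem}\label{T:profile}
Assume \textup{(N)}, or assume \textup{(S)} and replace $g$ by a suitable dilate. Fix $k$ and let $\mathcal O$ be the open set of configurations with $x\in\mathcal A_R$ and $U\subset\Omega\setminus\{y_0\}$. There is a dense set of $(x,R)\in\mathcal O$ with the following properties. The configuration $(x,R)$ is general for $f$, and there is a configuration $(x',R)$ of $k$ balls, general for $g$, whose union $U'$ satisfies
\[
\Pi_f(U)=\Pi_g(U')\quad\text{on }(0,\infty).
\]
\end{theorem}
\begin{proof}
The measures of mass at most $1$ on a compact interval form a weakly compact space. By the Stone--Weierstrass theorem, a finite measure on this space is determined by the integrals of the monomials in the $\tau_j$. Under (N), Lemma~\ref{L:moments} thus shows that for each $R$ the image of $W1_{\mathcal A_R}\,d\mu_f^k$ under $\nu_f$ equals the corresponding image for $g$.

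Under (S), let $\Theta_f$ be the image of $W1_{\mathcal A_R}\,d\mu_f^k\,dR/R$ under $\nu_f$. We claim that $\Theta_f=\Theta_g$. For any monomial $M$, the images of $M\Theta_f$ and $M\Theta_g$ under $\tau_1$ have the same moments. The first image satisfies Hardy's criterion, because $\tau_j\leq(R^m\max f)^j$ and
\[
\int\tau_0\,d\mu_f^k\leq\mu_f^2\{|y-y'|>R\}\leq C\exp(-c'R^{m/2}).
\]
The two images therefore coincide. Applying this to all the $\tau_0^jM$, and using $0\leq\tau_0\leq1$, we see that $M\Theta_f$ and $M\Theta_g$ have the same image under $(\tau_0,\tau_1)$. The restrictions of $\Theta_f$ and $\Theta_g$ to $\{\tau_0\geq\eta,\ \tau_1\leq1/\eta\}$ thus have the same moments for each $\eta>0$. On this set $R$ is bounded, since $\mu_f(V)\geq\eta$ gives a positive lower bound for $\int_Vf\,d\mu_f=\tau_1/R^m$, and likewise for $g$. The Stone--Weierstrass argument now applies, and the claim follows as $\eta\to0$.

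By Lemma~\ref{L:general}, there is a $\sigma$-compact set of full measure consisting of configurations that are general for $g$. Its image under the weakly continuous map $\nu_g$ is a Borel set that carries $\Theta_g$. Also $W1_{\mathcal A_R}\prod f(x_i)>0$ on $\mathcal O$. Under (S), it follows that for almost every $(x,R)\in\mathcal O$ there is a general $(x',R')$ with
\begin{equation}\label{E:match}
\nu_f(x,R)=\nu_g(x',R').
\end{equation}
Under (N), the same reasoning for almost every fixed $R$ gives \eqref{E:match} with $R'=R$ for almost every $x$. In both cases we get a dense subset of $\mathcal O$, and we may take its members to be general for $f$.

Take $k=1$ and let $R\to0$ in \eqref{E:match}. Both masses tend to $1$, so $(cg)_*\mu_g\to f_*\mu_f$ in total variation, where $c=(R'/R)^m$. These are probability measures on $(0,\infty)$, so $c$ has a limit point $c_0\in(0,\infty)$, and $(c_0g)_*\mu_g=f_*\mu_f$. Under (N), $c_0=1$. Under (S), we replace $g(y)$ by $c_0g(c_0^{1/m}y)$, which preserves the hypothesis. We now have
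\begin{equation}\label{E:values}
f_*\mu_f=g_*\mu_g .
\end{equation}

Return to arbitrary $k$. The distribution function $F$ of \eqref{E:values} is strictly increasing on $[0,\max f]$, and $\max f=\max g$. Since $f$ is bounded below on $U$ by a positive number, \eqref{E:match} gives $F(s/R^m)\leq F(s/R'^m)$ for small $s>0$. Hence $R'\leq R$. Since $y_0\in V$, comparing the largest points of the supports in \eqref{E:match} gives $R\leq R'$. So $R'=R$, and \eqref{E:match} and \eqref{E:values} give $f_*(\mu_f|_U)=g_*(\mu_g|_{U'})$. Dividing both measures by the variable $s$ yields the theorem.
\end{proof}

\section{Rigid Packings}\label{S:packing}

We now construct the configurations to which Theorem~\ref{T:profile} will be applied. A placement of the vertices of a graph in $\R^m$ is \textit{generic} if its coordinates are algebraically independent over the rationals. The graph is \textit{rigid} if, at a generic placement, every assignment of velocities preserving the edge lengths to first order comes from a Euclidean motion. It is \textit{globally rigid} if every placement with the same edge lengths as a generic one is congruent to it. We use the following known facts.
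\begin{enumerate}
\item[(R1)] To prove rigidity it suffices to check the condition at one affinely spanning placement. Rigidity is preserved by adding a vertex with at least $m$ edges and by deleting a vertex with exactly $m$ edges. It is also preserved by \textit{splitting} an edge, which means deleting it and joining a new vertex to its two ends and to $m-1$ other vertices~\cite{Wh}.
\item[(R2)] The union of two rigid graphs sharing at least $m$ vertices is rigid~\cite{Wh}. The union of two globally rigid graphs sharing at least $m+1$ vertices is globally rigid, since an isometry is determined by its values at $m+1$ generic points.
\item[(R3)] A graph on at least $m+2$ vertices that is rigid after the deletion of any one vertex is globally rigid~\cite{T}. Wheels are globally rigid in the plane~\cite{JJ}.
\item[(R4)] Let $G$ be globally rigid in $\R^m$, $m\geq2$, with $k\geq m+2$ vertices, and let $x$ be generic. Let $x'$ be any placement of $k$ points. Suppose $e\mapsto e'$ is an injection from the edges of $G$ to pairs of indices such that $e'$ has the same length in $x'$ as $e$ has in $x$. Then there is a permutation $\pi$ taking each $e$ to $e'$ for which $(x'_{\pi(i)})$ is congruent to $x$~\cite{GTT}.
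\end{enumerate}

We need a version of (R4) that tolerates small errors. Write $\ell_e(x)=|x_i-x_j|^2$ for $e=\{i,j\}$. Given an injection $e\mapsto e'$, put
\[
\phi(x,x')=\max_{e\in G}|\ell_e(x)-\ell_{e'}(x')|,\qquad
\psi(x,x')=\min_\pi\max_{i\neq j}|\ell_{\{i,j\}}(x)-\ell_{\{\pi(i),\pi(j)\}}(x')|.
\]
The minimum is over the permutations taking each $e$ to $e'$, and $\psi=1$ if there are none.

\begin{lemma}\label{L:stable}
For $G$ as in \textup{(R4)} there is a nonzero polynomial $P$ with the following property. For every bounded set of pairs $(x,x')$ there are $C,N>0$ such that $(|P(x)|\psi)^N\leq C\phi$ on that set, for every injection $e\mapsto e'$.
\end{lemma}
\begin{proof}
Consider the set of $x$ for which $\phi=0\neq\psi$ for some $x'$ and some injection. It is semialgebraic by the Tarski--Seidenberg theorem, and it has measure zero by (R4). It therefore lies in the zero set of a nonzero polynomial $P$. The continuous semialgebraic function $|P|\psi$ vanishes wherever $\phi$ does. The estimate is now the \L ojasiewicz inequality~\cite[Corollary 2.6.7]{BCR} on a closed ball, applied to each of the finitely many injections.
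\end{proof}

A \textit{packing} is a configuration whose balls have disjoint interiors. Its \textit{contact graph} joins the balls that touch, and each edge $e$ has a \textit{contact point} $z_e$. Our packings come from the integer points of $\R^{m+1}$ with a fixed coordinate sum. They form a translate of an $m$-dimensional lattice, and balls of radius $1/\sqrt2$ about two of them touch exactly when the points differ by some $e_i-e_j$. Here $e_0,\dots,e_m$ is the standard basis.

\begin{lemma}\label{L:lattice}
Let $\Gamma$ be the set of points $e_i+e_j+e_l$ with $i,j,l$ not all equal. If $Z$ is a nonempty finite set of integer points with coordinate sum $0$ and connected contact graph, then the contact graph of $Z+\Gamma$ is globally rigid in $\R^m$.
\end{lemma}
\begin{proof}
We identify sets with their contact graphs. First we show that $\Delta=\{e_i+e_j\}$, with $i=j$ allowed, is rigid. Let $w_{ij}=w_{ji}$ be velocities with coordinate sum $0$ that preserve the edge lengths to first order. The points $2e_i$, $e_i+e_j$, $2e_j$ form a straight path, so $w_{ii}$, $w_{ij}$, $w_{jj}$ have the same component along $e_i-e_j$. The corners $2e_i$ thus move as a rigid simplex. Subtracting a Euclidean motion, we may assume $w_{ii}=0$ and $w_{ij}\perp e_i-e_j$. For distinct $i,j,l$, the number $\beta_{ijl}=\langle w_{ij},e_l-e_i\rangle$ is then symmetric in $i,j$. The edge from $e_i+e_j$ to $e_i+e_l$ gives $\beta_{ijl}=-\beta_{ilj}$. These two symmetries force $\beta=0$, so every $w_{ij}$ is $0$. Each corner has exactly $m$ edges and no two corners are adjacent, so $\Delta$ stays rigid when corners are deleted.

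Next we show that $\Gamma$ is globally rigid. For $m=2$ it is a wheel. Let $m\geq3$. The set $\Gamma$ is the union of the rigid sets $\Gamma_a=(e_a+\Delta)\setminus\{3e_a\}$, any two of which share $m+1$ points. By (R3), it suffices to prove that $\Gamma\setminus\{v\}$ is rigid for each $v$.

If $v=2e_a+e_b$, then $\Gamma\setminus\{v\}$ is the union of the sets $\Gamma_c\setminus\{v\}$ with $c\neq a$. Of these $\Gamma_c$, only $\Gamma_b$ contains $v$, and there $v$ is a corner. So (R2) applies.

Suppose $v=e_a+e_b+e_c$ with $a,b,c$ distinct. The union $\Gamma'$ of the $\Gamma_d$ with $d\notin\{a,b,c\}$ is rigid. The remaining points of $\Gamma\setminus\{v\}$ are the six points of the form $2e_a+e_b$ with indices in $\{a,b,c\}$, and they form a cycle $h_1,\dots,h_6$. The neighbours of $2e_a+e_b$ in $\Gamma'$ are the $2(m-2)$ points $2e_a+e_d$ and $e_a+e_b+e_d$. For $m\geq4$ there are at least $m$ of them, and (R1) applies. For $m=3$, let $N_i$ be the pair of neighbours of $h_i$ in $\Gamma'$, and choose $q_i\in N_{i+1}\setminus N_i$ for $i\leq5$. Join $h_1$ to $N_1$ and $q_1$. For $i=2,\dots,5$, split the edge $h_{i-1}q_{i-1}$ by joining $h_i$ to $h_{i-1}$, $N_i$ and $q_i$. Finally split $h_5q_5$ by joining $h_6$ to $h_5$, $N_6$ and $h_1$. The result is rigid and uses only contact edges.

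The sets $\Gamma$ and $\Gamma+e_a-e_b$ share all of $e_a+\Delta$ except two corners, and $\binom{m+2}{2}-2\geq m+1$. The lemma follows from (R2).
\end{proof}

\begin{definition}\label{D:placed}
A packing is well placed if it satisfies the following conditions.
\begin{enumerate}
\item Its contact graph is globally rigid and has at least $m+2$ vertices.
\item Its balls lie in $\Omega\setminus\{y_0\}$.
\item The numbers $c_e=f(z_e)$ are distinct and are regular values of both $f$ and $g$.
\item No $c_e$ is the value of a tangency $(\{i\},z)$ of $f$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{L:placed}
For every compact $K\subset\Omega$ and every $\eta>0$, there is a well placed packing with a contact point within $\eta$ of each point of $K$.
\end{lemma}
\begin{proof}
Since $\Omega$ is open and connected, we may enlarge $K$ to be connected. Place a copy of the infinite lattice packing in $\R^m$, scaled to a small radius $R_0$, so that its balls miss $y_0$. Take the lattice points within the covering radius of $K$, and join nearby ones by paths of boundedly many contacts. This gives a finite connected set within Hausdorff distance $O(R_0)$ of $K$. For small $R_0$, Lemma~\ref{L:lattice} now gives a packing that satisfies (1) and (2) and has a contact point within $\eta/2$ of each point of $K$.

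Small rigid motions do not disturb these properties. Since $f$ is regular, an open dense set of small motions makes $\nabla f(z_e)\neq0$ for every $e$. We show that almost all of these motions give (3) and (4). Under a motion, $z_e$ and any centre or other contact point move to $u$ and $u+\lambda\theta$. Here $\lambda>0$ is fixed, and Haar measure induces Lebesgue measure in $u$ and uniform measure in the unit vector $\theta$. By Sard's theorem and the coarea formula, we may fix a regular value $c>0$ of both $f$ and $g$ and let $u$ range over the hypersurface $\Sigma=f^{-1}(c)$. We need $u+\lambda\theta$ to avoid the null set
\[
\Sigma\cup\{z\pm R_0\nabla f(z)/|\nabla f(z)|:z\in\Sigma\}.
\]
This holds for almost every $(u,\theta)$, because $(u,\theta)\mapsto u+\lambda\theta$ is a submersion except when $\theta$ is normal to $\Sigma$ at $u$.
\end{proof}

\section{The Reconstruction Theorem}\label{S:main}

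We can now combine profiles with rigidity. Under (S), we assume that $g$ has been dilated as in Theorem~\ref{T:profile}.

\begin{lemma}\label{L:contact}
Assume \textup{(N)} or \textup{(S)}. For every well placed packing $(p,R_0)$ there is an isometry $T$ of $\R^m$ such that $g(Tz_e)=f(z_e)$ at every contact point.
\end{lemma}
\begin{proof}
Let $G$ be the contact graph and let $P$ be the polynomial in Lemma~\ref{L:stable}. By Definition~\ref{D:placed} and compactness, there are disjoint open intervals $I_e\subset(0,\infty)$ about the $c_e$ with two properties. They consist of regular values of $f$ and $g$, and they contain no value of a tangency $(\{i\},z)$ of $f$ for any configuration close to $(p,R_0)$.

\textit{Compressing the packing.} Choose $u\in(\R^m)^k$ so close to $-p$ that $\langle u_i-u_j,p_i-p_j\rangle<0$ for every edge, and with $P(p+u)\neq0$. For each small $t>0$, Theorem~\ref{T:profile} gives a configuration $(x,R)$ within $e^{-1/t}$ of $(p+tu,R_0)$ and a matching configuration $(x',R)$. All constants below are independent of $t$. Since $P(p+tu)$ is a nonzero polynomial in $t$,
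\begin{equation}\label{E:P}
|P(x)|\geq ct^{N_0}
\end{equation}
for some $c,N_0>0$. The balls of $x$ have one lens $L_e$ for each edge $e$ and no other overlaps, and no three of them meet. Each $L_e$ has depth comparable to $t$ and rim radius comparable to $\sqrt t$. The volume of $U$ thus falls short of the sum of the volumes of its balls by $O(t^{(m+1)/2})$.

\textit{The other balls nearly form a packing.} The set $U'\cap\{g>0\}$ has the same volume as $U$, so every ball of $x'$ meets $\{g>0\}$. By continuity and the equality of profiles, $g$ takes no value in $(0,\min_Uf)$ on $U'$. Balls are connected, so $g\geq\min_Uf$ throughout $U'$. Hence $U'$ stays in a fixed compact set and $\Pi_f(U)=\Pi_g(U')$. Comparing total volumes, we see that any two balls of $x'$ overlap in volume $O(t^{(m+1)/2})$. Every lens of $x'$ therefore has depth $O(t)$ and diameter $O(\sqrt t)$. No three of these balls meet, because among three points in a ball of radius $R$ some two are at most $\sqrt3R$ apart.

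\textit{Matching the lenses.} Fix $e$. By condition (4) of Definition~\ref{D:placed}, $\nabla f(z_e)$ is not parallel to the edge $e$. So Lemma~\ref{L:lens} applies to $f$ and $L_e$. The extremes $a,b$ of $f$ on its rim tend to $c_e$ and satisfy $b-a\geq c\sqrt t$, and $\Pi_f(L_e)$ has density $((s-a)(b-s))^{m/2}h(s)$ on $[a,b]$. The profile of $U$ is the sum of the profiles of the balls minus those of the lenses. By Lemma~\ref{L:singular}(1), it has a $C^\infty$ density on $I_e\setminus\{a,b\}$.

Now apply parts (2) and (3) of Lemma~\ref{L:singular} to both $f$ and $g$. The decay exponent at $a$ is $(m+2)/2$, so $a$ is the value of a tangency of $g$ on the rim of some lens $L'_e$ of $x'$. Moreover, every rim tangency of $g$ with value in $I_e$ has value $a$ or $b$. Since $L'_e$ has diameter $O(\sqrt t)$, we have $g(L'_e)\subset I_e$. The minimum and maximum of $g$ on its rim are thus values of tangencies, and they are distinct because $(x',R)$ is general. They must be $a$ and $b$.

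The rim of $L'_e$ has radius $O(\sqrt t)$, while $b-a\geq c\sqrt t$. By \eqref{E:width}, $|\nabla^\perp g|$ is bounded away from $0$ at its centre. Lemma~\ref{L:lens} then shows that $\Pi_g(L'_e)$ has density $((s-a)(b-s))^{m/2}\tilde h(s)$ on $[a,b]$.

\textit{Comparing their depths.} In each configuration only one tangency has value $a$. All the balls and all the other lenses therefore have $C^\infty$ profiles near $a$. It follows that the difference of the densities of $\Pi_f(L_e)$ and $\Pi_g(L'_e)$ is $C^\infty$ near $a$. It vanishes to the left of $a$, so $h-\tilde h$ vanishes to infinite order at $a$. The uniform bounds in Lemma~\ref{L:lens} and Taylor's formula give $|h-\tilde h|=O(t^j)$ on $[a,b]$ for every $j$. The volumes of $L_e$ and $L'_e$ thus differ by $O(t^j)$ for every $j$.

For balls of the common radius $R$, the derivative of the volume of a lens with respect to its depth $\delta$ is the area of the disc spanning its rim, which is comparable to $\delta^{(m-1)/2}$. So the two depths also differ by $O(t^j)$ for every $j$.

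\textit{Applying rigidity.} Let $e'$ be the pair of indices of $L'_e$. The map $e\mapsto e'$ is injective because the intervals $I_e$ are disjoint. We have shown that $\phi(x,x')=O(t^j)$ for every $j$. By Lemma~\ref{L:stable} and \eqref{E:P}, $\psi(x,x')\to0$. Choose a sequence $t\to0$ along which the injection and the minimizing permutation $\pi$ are fixed and $x'$ converges to some $p'$. There is an isometry $T$ with $Tp_i=p'_{\pi(i)}$ for all $i$. The lens $L'_e$ shrinks to the point $Tz_e$, and $g$ takes the value $a$ on it. Therefore $g(Tz_e)=\lim a=f(z_e)$.
\end{proof}

\begin{theorem}\label{T:main} \textup{(The Reconstruction Theorem)}
Let $m\geq2$, and let $f$ be a regular density and $g$ a smooth density on $\R^m$, in the sense of Definition~\ref{D:regular}.
\begin{enumerate}
\item The lists $D_n(f)$ and $D_n(g)$ have the same law for all sufficiently large $n$ if and only if $\mu_g$ is the image of $\mu_f$ under an isometry.
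\item Suppose $\int\exp(c|y|^{m/2})f(y)dy<\infty$ for some $c>0$. The sequences of slide numbers of $D_n(f)$ and $D_n(g)$ have the same law for all sufficiently large $n$ if and only if $\mu_g$ is the image of $\mu_f$ under a similarity.
\end{enumerate}
\end{theorem}
\begin{proof}
Isometries preserve the lists and similarities preserve the slide numbers. For the converse, first dilate $g$ as in Theorem~\ref{T:profile} in case (2). By Lemma~\ref{L:placed}, there is a sequence of well placed packings such that every point of $\Omega$ is a limit of contact points, one from each packing. Let $T_j$ be the isometries given by Lemma~\ref{L:contact}. Take contact points $z_j\to y_0$. Then $g(T_jz_j)\to f(y_0)>0$, so the points $T_jz_j$ are bounded. A subsequence of the $T_j$ thus converges to an isometry $T$, and $g\circ T=f$ on $\Omega$ by continuity. Both functions are continuous probability densities, so they agree everywhere.
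\end{proof}

\section{Applications to Returns and Limits of the Theorem}\label{S:returns}

In~\cite{R}, models of returns are compared by regarding $m$ consecutive returns as a point of $\R^m$. Those windows overlap. Here we use disjoint blocks of $m$ returns, so that independent returns give independent points.

\begin{corollary}\label{C:returns}
Fix $m\geq2$. Let $X$ and $Y$ be real random variables, where $X$ has a regular density and $Y$ has a smooth density. For each of them, form $n$ points of $\R^m$ from $nm$ independent copies.
\begin{enumerate}
\item If the slide numbers and the mean nearest neighbour distance have the same joint law for $X$ and $Y$ for all large $n$, then $Y$ has the law of $aX+b$ for some $b$ and $a=\pm1$.
\item Suppose $E\exp(c|X|^{m/2})<\infty$ for some $c>0$. If the slide numbers have the same joint law for $X$ and $Y$ for all large $n$, then $Y$ has the law of $aX+b$ for some $b$ and $a\neq0$.
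\end{enumerate}
\end{corollary}
\begin{proof}
The product densities satisfy the hypotheses of Theorem~\ref{T:main}. So $(Y_1,\dots,Y_m)$ has the law of $\lambda O(X_1,\dots,X_m)+v$, where $O$ is orthogonal and $\lambda>0$, with $\lambda=1$ in case (1). If $O$ is a signed permutation matrix, we are done. Otherwise some $X_j$ appears with a nonzero coefficient in two independent linear forms. By the Darmois--Skitovich theorem~\cite{KLR}, $X$ is then normal, and so $Y$ is normal with $\lambda^2$ times its variance.
\end{pro of}

Part (1) covers the normal, Student and stable models, and finite normal mixtures, for every $m\geq2$. Part (2) covers normal returns and finite normal mixtures for $m=2,3,4$, and logistic returns for $m=2$.

We next show that Theorem~\ref{T:main}(1) needs arbitrarily large samples. The construction adapts a familiar one from the study of higher order correlations; see~\cite{JK}.

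\begin{proposition}
For all $m,n\geq2$ there are two regular densities on $\R^m$ that are not similar but whose lists of nearest neighbour distances have the same law for every sample size up to $n$.
\end{proposition}
\begin{proof}
Let $h$ be a positive, even, analytic Schwartz density whose Fourier transform is supported in the unit ball. One is obtained by convolving a Gaussian with the square of a suitable band limited function. Put
\[
f_\theta(y)=h(y)\Big(1+\tfrac14\cos(2ny_1)+\tfrac14\cos(2n^2y_1+\theta)\Big).
\]
This is a regular density. The law of the differences between $n$ sample points is determined by the products $\prod\hat f_\theta(\xi_i)$ with $\xi_1+\dots+\xi_n=0$. Such a product vanishes unless each $\xi_i$ is within $1$ of $(2nj_i,0,\dots,0)$, where $j_i\in\{0,\pm1,\pm n\}$, and then $\sum j_i=0$. As there are only $n$ terms, the values $n$ and $-n$ occur equally often. The factors $e^{\pm i\theta}$ cancel, so the law does not depend on $\theta$.

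The densities $f_0$ and $f_\pi$ have mean $0$ and the same second moments, so a similarity between them would be orthogonal. This is impossible because $f_0(0)\neq f_\pi(0)$.
\end{proof}

In contrast with Gromov's theorem, ours cannot be extended to all distributions.

\begin{proposition}
There are two compactly supported nonatomic probability measures on $\R^{23}$ that are not similar but whose lists of nearest neighbour distances have the same law for every sample size.
\end{proposition}
\begin{proof}
Let $H$ be either a cycle of length $8$ or the disjoint union of two cycles of length $4$. For a small fixed $\eta>0$, perturb a regular simplex to get eight points of $\R^7$ whose distances are $1+\eta$ along the edges of $H$ and $1$ otherwise. Centre a circle of radius $1/4$ at each point, using eight planes orthogonal to one another and to $\R^7$. Spread mass $1/8$ uniformly on each circle. The distance between points on different circles exceeds $1$ and takes just two values, the larger corresponding to the edges of $H$. A similarity between the measures would give an isomorphism of the graphs, so there is none.

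Condition on the unordered list of the numbers of sample points on the occupied circles. The set of occupied circles is then uniform among the sets of its size, and the numbers are assigned to them in random order. Circles with two or more points contribute distances whose law does not involve $H$. A point alone on its circle contributes the larger value exactly when that circle is a \textit{hub}, meaning that it is adjacent in $H$ to every other occupied circle. In both graphs, eight pairs have two hubs, eight triples have one hub, and no other set of at least two vertices has a hub. The laws are therefore equal.
\end{proof}

\section{Conclusions and Future Work}\label{S:conclusion}

We have shown that in dimension at least two, the laws of the nearest neighbour distances identify a regular density up to isometry among smooth densities. Under a tail condition, the laws of the slide statistics identify it up to similarity. These are uniqueness theorems. The proofs use very rare samples and give no estimate of how much data is needed to separate two densities.

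Several cases remain open. We distinguished one lens from another by the value of the density, so we cannot treat densities with plateaus. We used smoothness to measure the lenses, so the uniform, exponential and Laplace distributions are outside our results. The rigidity theorem (R4) requires $m\geq2$, and we have treated real random variables only through disjoint blocks. The tail condition was used only in Section~\ref{S:samples}, to recover the scale from moments, and we do not know whether it is necessary.

\begin{question}
Is every absolutely continuous distribution on $\R^m$ determined up to similarity by the sampling distributions of its slide statistics?
\end{question}

It would also be useful to know whether $\rho_1$ and $\rho_2$ can replace the full sequence of slide numbers, and whether there is a corresponding theorem for the overlapping windows of a dependent sequence of returns.

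\end{document}
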